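# Extracting the Full Surplus with Coupons in Second-Price Auctions

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Coupons let an advertising platform price-discriminate inside a second-price auction, but finding the best coupons for a log of auctions is NP-complete. We ask when coupons can discriminate perfectly, so that the platform collects the highest value in every auction, and whether nearly perfect coupons can be found when they exist.

First, we show that revenue is quasi-concave in the max-plus sense, and that recognizing perfect discrimination is polynomially equivalent to solving mean-payoff games. Second, we determine the effect of noise. Suppose that at most $k\ge3$ bidders have positive value in each auction, and that some coupons lose at most an $\varepsilon$ fraction of the surplus. Unless P = NP, the smallest loss that can be guaranteed in polynomial time is
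$$\Theta\Big(\min\Big\{1,\sqrt{\log k/\log(1/\varepsilon)}\Big\}\Big).$$

## KEYWORDS

Coupon; Surplus extraction; Mean-payoff games; Hardness of approximation

## 1 INTRODUCTION

A coupon is a discount that an advertiser receives when she wins. Shen, Tang, Wang, Xu and Yang [20] introduced coupons as a price discrimination tool for second-price auctions. They showed that a bidder should bid her value plus her coupon, proved that optimizing coupons on a data set is NP-complete, and proposed heuristics.

Sometimes the discrimination is perfect. Suppose that auction $t$ interests at least two advertisers, that an interested advertiser $i$ has value $\mu_i+q_t$ with $\mu_i,q_t\ge0$, and that the others have value zero. Coupons $C-\mu_i$ make all interested advertisers tie. The tie goes to the highest value, and the winner pays that value exactly. In general, however, we do not know which bidders ought to tie in which auction, and real logs contain outliers. Hence we ask:

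*If some coupons extract all, or almost all, of the surplus in a log, how much can an efficient algorithm extract?*

We obtain the following results.

- The coordinatewise maximum of two coupon vectors never earns less, in any auction, than the worse of the two (Theorem 3.2).
- Deciding full extraction, or whether given revenue targets can be met in all auctions, is polynomially equivalent to mean-payoff games (Theorems 4.1 and 4.2).
- If the best coupons lose an $\varepsilon$ fraction of the surplus and each auction has at most $k$ positive values, a polynomial-time algorithm loses $O(\sqrt{\log k/\log(1/\varepsilon)})$ (Theorem 5.3).
- For every $k\ge3$, improving this loss by more than an absolute constant factor is NP-hard (Theorem 5.1).

The last two items form our main result. The square root comes from the jumps in revenue. Rounding a linear program leaves bid errors of relative size $\eta\approx\log k/\log(1/\varepsilon)$, and a small error can hand the slot to a bidder of much lower value. Shrinking all coupons by a factor $1-\gamma$ limits the total damage to $O(\gamma+\eta/\gamma)$. The lower bound shows that no efficient method does better.

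### 1.1 Additional related works

Coupons were extended to VCG auctions in [21], and multiplicative boosts are studied in [12]. Personalized reserve prices admit constant-factor approximations on a data set [10, 19]. Crémer and McLean [8] extract the full surplus from correlated bidders by side bets, whereas a coupon auction never charges a bidder more than her value. We know of no earlier guarantee for coupons whose loss vanishes with $\varepsilon$.

The closest work on the exact problem is by Akian, Gaubert, Qi and Saadi [2]. They show that fitting a tropical hyperplane with the least *worst-case* error is equivalent to mean-payoff games. They use this to infer hidden preferences that make the two best offers in each tender tie. Their work builds on [1, 13], and Section 4 adapts this line of work to revenue. Our main result concerns an *average* of discontinuous losses, to which these equivalences do not apply.

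The closest work on the noisy problem concerns almost-satisfiable constraints. For Horn clauses of bounded length, Zwick [22] achieves loss $O(1/\log(1/\varepsilon))$, and Guruswami and Zhou [14] prove this optimal under the Unique Games Conjecture. See [4, 9, 16] for other fixed finite domains and [5] for the role of arity. Coupons range over the reals, and their rate turns out to be different.

We borrow Zwick's geometric rounding thresholds. Shrinking is a form of the discounting trick from pricing that is usually credited to Nisan [3, 7]. Our reduction starts from Håstad's theorem [15] and uses a counting argument from monotonicity testing [11].

## 2 PRELIMINARIES

### 2.1 Second-price auction with coupons

We use the no-feature model of [20]. There are $n\ge2$ bidders with values $v\in\mathbb R^n_{\ge0}$ and coupons $c$, who place their dominant bids $b=v+c$. Let $(j)$ denote the bidder with the $j$-th highest bid. Ties favor the smaller coupon, that is, the higher value. Bidder $(1)$ wins, and
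$$Rev(v;c)=b_{(2)}-c_{(1)}=v_{(1)}-\big(b_{(1)}-b_{(2)}\big).$$
Adding a constant to all coupons changes nothing. We therefore allow any $c\in\mathbb R^n$, since a shift makes it nonnegative.

### 2.2 Problem formulation

The *surplus* of an auction is $V=\max_i v_i$, and its *loss* is
$$\ell(v;c)=V-Rev(v;c)=\big(V-v_{(1)}\big)+\big(b_{(1)}-b_{(2)}\big).\tag{1}$$
Both terms are nonnegative. A data set is a list $S=(v^1,\dots,v^T)$ of rational value profiles with total surplus $W=\sum_tV_t>0$. Define
$$\mathrm{Loss}_S(c)=\frac1W\sum_{t=1}^T\ell(v^t;c).$$
Minimizing this quantity is the same as maximizing revenue. Coupons *extract the full surplus* if $\mathrm{Loss}_S(c)=0$.

The data set is *$k$-sparse* if each profile has at most $k$ positive entries. Bidders of value zero still bid their coupons. We write
$$\Phi(k,\varepsilon)=\min\Big\{1,\sqrt{\ln k/\ln(1/\varepsilon)}\Big\}.$$

## 3 THEORETICAL ANALYSIS

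In this section, we describe the coupons that meet a revenue target. We then give one tool for the algorithm and one for the reductions.

### 3.1 Revenue targets

**Lemma 3.1.** *Let $\rho\le V$ and $H=\{i:v_i\ge\rho\}$. Then $Rev(v;c)\ge\rho$ if and only if*
$$c_i+v_i\le\max_{j\in H}(v_j+c_j)\quad\text{for all } i\notin H,\tag{2}$$
$$c_i+\rho\le\max_{j\ne i}(v_j+c_j)\quad\text{for all } i\in H.\tag{3}$$

*Proof.* If $Rev(v;c)\ge\rho$, the winner has value at least $\rho$, which gives (2). For the winner, (3) says precisely that $Rev(v;c)\ge\rho$. For any other $i\in H$, we have $c_i+\rho\le b_i\le b_{(1)}$.

Conversely, (2) says that the highest bid is attained in $H$. By the tie-breaking rule the winner lies in $H$, and (3) applies to her. □

Revenue is neither convex nor concave [20], but it is quasi-concave with respect to the coordinatewise maximum $\vee$.

**Theorem 3.2.** *For all $v,c,c'$, we have $Rev(v;c\vee c')\ge\min\{Rev(v;c),Rev(v;c')\}$.*

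*Proof.* Let $\rho$ be the minimum. Each inequality in (2) and (3) bounds one coordinate by a nondecreasing function of the coupons. Since it holds at $c$ and at $c'$, it holds at $c\vee c'$. □

### 3.2 Shrinking the coupons

**Lemma 3.3.** *Let $b=v+c$ and $0<\gamma\le1$. For every bidder $j$,*
$$\ell\big(v;(1-\gamma)c\big)\le(V-v_j)+\frac{b_{(1)}-b_j}{\gamma}+\big(b_{(1)}-b_{(2)}\big)+\gamma V.$$

*Proof.* The new bids are $(1-\gamma)b+\gamma v$. The new winner $w$ bids at least as much as $j$, so
$$\gamma(v_j-v_w)\le(1-\gamma)(b_w-b_j)\le b_{(1)}-b_j.$$
The highest new bid is at most $(1-\gamma)b_{(1)}+\gamma V$, and the second highest is at least $(1-\gamma)b_{(2)}$. Now apply (1). □

### 3.3 Comparison auctions

In our reductions, each bidder $i$ has a fixed *level* $h_i>0$. Her *score* is $s(i)=h_i+c_i$. For a set $A$ of bidders, let $s(A)=\max_{i\in A}s(i)$.

Let $A$ and $B$ be disjoint nonempty sets whose members have common levels $h_A$ and $h_B$, with $0<h_A+a<h_B$. The auction $[A+a\le B]$ gives value $h_A+a$ to the members of $A$, value $h_B$ to the members of $B$, and value zero to everyone else. Its *gap* is $g=h_B-h_A-a$. We omit $a$ when it is zero. The auction *fails* if $s(B)<\max\{s(A)+a,0\}$.

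**Lemma 3.4.** *Consider the auction $[A+a\le B]$.*

*(a) If $c\le0$ and $s(B)=s(A)+a\ge0$, the loss is zero.*

*(b) If $\max_ic_i=0$ and the auction fails, the loss is at least $g$.*

*(c) If $c\le0$ and $|B|=1$, the loss is at least $\min\{g,\ s(B)-\max\{s(A)+a,0\}\}$.*

*Proof.* The best bids in $A$ and $B$ are $s(A)+a$ and $s(B)$. Bidders outside $A\cup B$ bid at most zero.

In (a), the highest bid is attained in both sets, so a member of $B$ wins and pays her value. In (b), a bidder with coupon zero bids at least zero, so the highest bid exceeds $s(B)$. The winner is then outside $B$, and the first term of (1) is at least $g$. In (c), either the winner is outside $B$, or the second bid is at most $\max\{s(A)+a,0\}$. □

## 4 THE EXACT CASE

In this section, we relate full extraction to the *max-atom problem*. This problem asks whether a system of inequalities $z\le\max\{x,y\}+a$, with integer constants $a$ in binary, has an integer solution. Rounding down shows that a real solution suffices. We use two known facts [6, 17], both restated in [13].

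- The max-atom problem is polynomially equivalent to deciding the winner of a mean-payoff game.
- A solvable system has a solution whose entries differ by at most the sum of the absolute values of its constants.

### 4.1 Hardness results

**Theorem 4.1.** *The max-atom problem reduces in polynomial time to deciding whether coupons can extract the full surplus of a 3-sparse data set.*

*Proof.* Let $D$ be one plus the sum of the absolute values of the constants. For each variable $x$, create bidders $x^0,x^1,x^2$ at levels $2D,3D,6D$, and the auctions $[x^0\le x^1]$ and $[x^1\le x^2]$. For each inequality $z\le\max\{x,y\}+a$, create new bidders $f,f'$ at levels $3D,5D$, and the auctions
$$[\{z^1,f\}-a\le f'],\qquad[f'\le\{x^2,y^2\}].$$

Given a solution, which we may take in $[0,D]$, give all copies of $x$ the score $x$. Give $f'$ the score $\max\{x,y\}$, and give $f$ that score plus $a$. All coupons are nonpositive, and Lemma 3.4(a) applies to every auction.

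Conversely, take coupons with zero loss and $\max_ic_i=0$. Part (b) gives $s(x^1)\ge0$, and part (c) then gives $s(x^2)\le s(x^1)$. By part (b) again,
$$s(z^1)-a\le s(f')\le\max\{s(x^2),s(y^2)\}\le\max\{s(x^1),s(y^1)\}.$$
Thus the scores $s(x^1)$ solve the system. □

### 4.2 Solution for the exact case

**Theorem 4.2.** *Given $S$ and rational targets $\rho_1,\dots,\rho_T$, deciding whether some $c$ has $Rev(v^t;c)\ge\rho_t$ for all $t$ reduces in polynomial time to the max-atom problem.*

*Proof.* If some $\rho_t>V_t$, the answer is no. Otherwise, scale the input to integers and collect the inequalities (2) and (3). Each has the form $c_i\le\max_j(c_j+a_j)$. Replace its $j$-th term by a new variable $y_j\le\max\{c_j,c_j\}+a_j$, and split the maximum into binary maxima with further new variables. □

Hence full extraction, revenue targets and mean-payoff games are polynomially equivalent. All three problems lie in NP ∩ coNP [23], and the recent preprint [18] gives a quasipolynomial algorithm for the last. Equal targets correspond to maximizing the *minimum* revenue over the log. That problem is therefore not NP-complete unless NP = coNP, in contrast with the average revenue studied in [20].

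## 5 THE NOISY CASE

We now assume only that some coupons have small loss. We first prove the lower bound and then give a matching algorithm.

### 5.1 Hardness results

**Theorem 5.1.** *There are absolute constants $a_0,\varepsilon_0>0$ such that, for every fixed $k\ge3$ and $0<\varepsilon\le\varepsilon_0$, it is NP-hard to distinguish the following cases for a $k$-sparse data set $S$:*

- *some $c$ has $\mathrm{Loss}_S(c)\le\varepsilon$;*
- *every $c$ has $\mathrm{Loss}_S(c)\ge a_0\Phi(k,\varepsilon)$.*

We start from Håstad's theorem [15]. For every $\delta'>0$, given linear equations modulo 2 with three distinct variables each, it is NP-hard to distinguish whether a $1-\delta'$ fraction can be satisfied or at most a $1/2+\delta'$ fraction can. Below, $P$ and $Q$ denote uniformly random entries of lists $\mathcal P$ and $\mathcal Q$.

**Lemma 5.2.** *Fix $m\ge1$ and $\delta>0$. Given a set $U$ and lists $\mathcal P,\mathcal Q$ of $3^m$-element subsets of $U$, it is NP-hard to distinguish:*

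- *YES: some $X\subseteq U$ has $\Pr[P\text{ meets }X]\ge1-\delta$ and $\Pr[Q\text{ meets }X]\le(4/5)^m$.*
- *NO: every $X\subseteq U$ has $\Pr[Q\text{ meets }X]\ge\Pr[P\text{ meets }X]-\delta$.*

*Proof.* Take $\delta'=\min\{1/20,\delta/m\}$. A *literal* is a pair $(x,\sigma)$ of a variable and a bit, and it is true when $x\ne\sigma$. An equation $x_1+x_2+x_3=d$ has eight *clauses* $\{(x_i,\sigma_i):i=1,2,3\}$. Call a clause a P-clause if $\sigma_1+\sigma_2+\sigma_3\ne d$, and a Q-clause otherwise. Let $U$ consist of all $m$-tuples of literals. Let $\mathcal P$ list all Cartesian products of $m$ P-clauses, and let $\mathcal Q$ list all products of $m$ Q-clauses.

If an equation is satisfied, all four of its P-clauses and exactly three of its Q-clauses contain a true literal. In the YES case, let $X$ consist of the tuples of true literals. The two probabilities are then at least $(1-\delta')^m$ and at most $(3/4+\delta')^m$.

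In the NO case, a random equation satisfies $\mathbb E[(-1)^d\beta_{x_1}\beta_{x_2}\beta_{x_3}]\le2\delta'$ for every $\pm1$ vector $\beta$. Negating $\beta$ bounds the absolute value. By multilinearity, the bound extends to vectors with entries in $[-1,1]$.

Given a set $X'$ of literals, write the indicator of $(x,\sigma)\notin X'$ as $\alpha_x+(-1)^\sigma\beta_x$, where $|\beta_x|\le1/2$. A random Q-clause, respectively P-clause, misses $X'$ with probability
$$\mathbb E[\alpha_{x_1}\alpha_{x_2}\alpha_{x_3}]\pm\mathbb E[(-1)^d\beta_{x_1}\beta_{x_2}\beta_{x_3}].$$
These probabilities differ by at most $\delta'$. Once the other $m-1$ factors are fixed, a product meets $X$ exactly when its remaining factor meets some set $X'$ of literals. Replacing the factors one at a time therefore changes the probability by at most $m\delta'\le\delta$. □

The reduction arranges bidders in $\lambda$ positions. In the NO case, the median score must rise with the position, although other auctions ask distant positions to agree. In the YES case, each rise is offset by random resets to zero.

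*Proof of Theorem 5.1.* Assume $\varepsilon\le1/2$. Set
$$m=\max\{4,\lfloor\log_3(k-2)\rfloor\},\qquad\theta=(4/5)^m,\qquad\delta=\min\{\varepsilon/2,1/16\}.$$
Since $m\ge4$ and $m\ge(\ln k)/2$, we have $2\theta\le e^{-m/25}\le k^{-1/50}$. Let $\lambda$ be the least positive multiple of 16 with $\lambda^2\ge50\ln(2/\varepsilon)/\ln k$, and put $L=\lambda^2$. Then
$$(2\theta)^L\le\varepsilon/2,\qquad\lambda\le26/\Phi(k,\varepsilon).\tag{4}$$
Take an instance $(U,\mathcal P,\mathcal Q)$ from Lemma 5.2.

*Construction.* Let $\mathcal T$ be the set of complete binary trees with $L$ layers whose nodes are labeled by entries of $\mathcal Q$. For $u,u'\in\mathcal T$, let $\langle Q,u,u'\rangle\in\mathcal T$ have root label $Q$, with subtrees obtained from $u$ and $u'$ by deleting their last layers. If $Q,u,u'$ are independent and uniform, this tree is uniform.

There are two kinds of bidders.

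- For each *position* $x\in\{1,\dots,\lambda\}$ and each $u\in\mathcal T$, a bidder $w^x_u$ has level $4\lambda(\lambda+x)$.
- For all positions $x<y$, all $u,u'\in\mathcal T$ and all $j\in U$, a bidder $z^{xy}_{uu'j}$ has level $4\lambda(\lambda+(x+y)/2)$.

Write $Z^{xy}_{uu'}(R)=\{z^{xy}_{uu'j}:j\in R\}$. A random auction has each of the following types with probability $1/3$:
$$\begin{aligned}
\text{(A)}\quad&\big[\{w^x_u,w^x_{u'}\}+1\le Z^{xy}_{uu'}(P)\big],\\
\text{(B)}\quad&\big[Z^{xy}_{uu'}(Q)\le w^y_{\langle Q,u,u'\rangle}\big],\\
\text{(C)}\quad&\big[w^x_u\le w^{x+\lambda/2}_u\big].
\end{aligned}$$
Here $u,u',P,Q$ are independent and uniform. In (C), $x$ is uniform on $\{1,\dots,\lambda/2\}$. In (A) and (B), the pair $x<y$ has probability proportional to $(y-x)^{-2}$, hence at least $1/(2\lambda(y-x)^2)$. The gap of an auction of type (A) or (B) is at least $\lambda(y-x)$. Every auction has surplus in $[4\lambda^2,8\lambda^2]$.

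Since $m$ and $\lambda$ are constants, repeating auctions realizes this distribution exactly as a data set of polynomial size. It is $(3^m+2)$-sparse, and hence $k$-sparse when $k\ge83$. We treat smaller $k$ at the end.

*The YES case.* Call a node *open* if its label meets $X$. Let $\mathrm{ht}(u)$ be the largest number of nodes on an all-open downward path from the root of $u$, with $\mathrm{ht}(u)=0$ if the root is not open. Choose the scores
$$s(w^x_u)=\mathrm{ht}(u),\qquad s(z^{xy}_{uu'j})=\begin{cases}1+\max\{\mathrm{ht}(u),\mathrm{ht}(u')\}&j\in X,\\0&j\notin X.\end{cases}$$
They lie in $[0,L+1]$, so all coupons are negative. Every auction has two nonnegative bids, so its revenue is nonnegative.

Lemma 3.4(a) applies to every auction of type (C). It applies to type (A) when $P$ meets $X$. It applies to type (B) when $\mathrm{ht}(u),\mathrm{ht}(u')<L$, because deleting the last layer then preserves both heights. A union bound over paths gives $\Pr[\mathrm{ht}(u)=L]\le2^{L-1}\theta^L$. By (4), at most an $\varepsilon/2$ fraction of the auctions have positive loss. Surpluses differ by a factor of at most two, so $\mathrm{Loss}_S(c)\le\varepsilon$.

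*The NO case.* Fix any $c$, shifted so that $\max_ic_i=0$. Let $M_x$ be a median of $s(w^x_u)$ over uniform $u$. Call a pair $x<y$ *good* if, conditional on this pair, the failure probabilities of types (A) and (B) sum to at most $1/16$. Otherwise call it *bad*. We claim that every good pair satisfies
$$\Pr_u\big[s(w^y_u)\ge\tau_x\big]\ge5/8,\qquad\text{where }\tau_x=\max\{M_x+1,0\}.\tag{5}$$

Indeed, $\max\{s(w^x_u),s(w^x_{u'})\}\ge M_x$ with probability at least $3/4$. In that event $s(Z^{xy}_{uu'}(P))\ge\tau_x$, unless (A) fails. For each fixed $u,u'$, apply the NO condition to $X=\{j:s(z^{xy}_{uu'j})\ge\tau_x\}$. Replacing $P$ by $Q$ thus costs at most $\delta$ in probability. Finally, $s(Z^{xy}_{uu'}(Q))\ge\tau_x$ implies $s(w^y_{\langle Q,u,u'\rangle})\ge\tau_x$, unless (B) fails. The last tree is uniform and $3/4-1/16-\delta\ge5/8$, which proves (5). Note that (5) implies $M_y\ge\tau_x$.

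Call a position $x$ *regular* if the sum of $1/|x-y|$ over the bad pairs containing $x$ is less than $1/2$. Then (5) holds for all regular $x<y$. If $y=x+1$, this is because the pair is good. Otherwise, fewer than half of the $y-x-1$ intermediate positions form a bad pair with $x$, and the same is true for $y$. So some intermediate position forms good pairs with both, and we apply (5) twice.

There are now two cases.

(1) More than $\lambda/16$ positions are irregular. Then $\sum_{\text{bad}}1/(y-x)\ge\lambda/64$. By Lemma 3.4(b), the expected loss is at least
$$\frac13\sum_{\text{bad}}\frac1{2\lambda(y-x)^2}\cdot\frac1{16}\cdot\lambda(y-x)\ge\frac{\lambda}{6144}.$$

(2) At most $\lambda/16$ positions are irregular. Consider those $x\le\lambda/2$ for which $x$ and $y=x+\lambda/2$ are regular and $x$ is not the first regular position. There are at least $\lambda/2-\lambda/16-1\ge\lambda/4$ of them. For each, (5) gives $M_x\ge0$. The interval $(x,y]$ contains at least $\lambda/4$ regular positions, and applying (5) along them gives
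$$\Pr_u[s(w^y_u)\ge M_x+\lambda/4]\ge5/8.$$
Also $s(w^x_u)\le M_x$ with probability at least $1/2$. With probability at least $1/8$ both events occur, and then auction (C) loses at least $\lambda/4$ by Lemma 3.4(c). The expected loss is at least $\frac13\cdot\frac12\cdot\frac18\cdot\frac\lambda4=\lambda/192$.

In both cases, dividing by $8\lambda^2$ gives $\mathrm{Loss}_S(c)\ge2^{-16}/\lambda$. By (4), this proves the theorem for $k\ge83$.

*The range $3\le k<83$.* Here each set $Z$ has 81 members. For every auction of type (A) or (B), take a tree whose leaves are the members of $Z$, all at depth 7, and whose internal nodes have one or two children. Put a new bidder at each internal node.

- Replace (A) by $[\{w^x_u,w^x_{u'}\}+1\le\text{root}]$ and all auctions $[\text{node}\le\text{its children}]$.
- Replace (B) by $[\text{root}\le w^y_{\langle Q,u,u'\rangle}]$ and all auctions $[\text{its children}\le\text{node}]$.

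Choose the new levels to divide the original gap into eight equal parts. Each auction becomes at most 128 auctions, all 3-sparse, with surpluses in the same range.

In the YES case, give each new bidder the largest score of a leaf below her. Only the auction containing $w$-bidders can have positive loss, and only in the exceptional events counted above. So the loss is still at most $\varepsilon$.

In the NO case, if an original auction fails, one of its replacements fails, since otherwise their inequalities would chain together. The auctions of type (C) are unchanged. Our lower bound therefore drops by a factor of at most $8\cdot128$. □

### 5.2 Solution for the noisy case

Fix an integer $\lambda\ge1$, and set
$$L=\lambda^2,\quad\kappa=k+3,\quad\xi=\frac W{LT},\quad\sigma_t=V_t+\frac{2W}T,\quad\rho_t=V_t-\frac{\sigma_t}L.$$
Then $\sum_t\sigma_t=3W$ and $\xi\le\sigma_t/L$. Let $\Gamma=\{0,-\xi,-2\xi,\dots,-3W\}$, let $H_t=\{i:v_i^t\ge\rho_t\}$, and let $a_{ti}=\min\{v_i^t,\rho_t\}$.

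We guess the bidders $p$ and $q$ with the two largest coupons. Define
$$K_{ti}=\begin{cases}H_t&i\notin H_t,\\ \big(\{j:v_j^t>0\}\cup\{p,q\}\big)\setminus\{i\}&i\in H_t.\end{cases}$$
In the first case $\rho_t>0$, so $|K_{ti}|\le k+2$ in both cases.

The program $\mathrm{LP}(p,q)$ has a variable $e_t\ge0$ for each auction and a probability distribution $\mu_i$ on $\Gamma$ for each bidder. For real $y$, write $Y_i(y)=\mu_i([y,\infty))$. The program is
$$\begin{aligned}
\min\quad&\sum_t\sigma_te_t\\
\text{s.t.}\quad&Y_p(0)=1,\qquad Y_q(-2W/T)=1,\\
&Y_i(y)\le e_t+\sum_{j\in K_{ti}}Y_j(y+a_{ti}-v_j^t-\xi)\qquad\forall t,\ i,\ y\in\Gamma.
\end{aligned}\tag{6}$$
It is always feasible, since we may take every $e_t=1$.

**Algorithm 1** Coupon design in the noisy case

1. For every ordered pair $p\ne q$, solve $\mathrm{LP}(p,q)$ and perform steps 2 and 3.
2. For $r=0,\dots,L+1$ and every $i$, set $c_i^r=\max\{y\in\Gamma:Y_i(y)\ge\kappa^{-r}\}$.
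3. Record the candidates $(1-1/\lambda)c^r$ for $r=1,\dots,L$.
4. Return the candidate with the most revenue, shifted to be nonnegative.

**Theorem 5.3.** *Algorithm 1 runs in time polynomial in $\lambda$ and the input size. If $S$ is $k$-sparse and some $c^*$ has $\mathrm{Loss}_S(c^*)\le\varepsilon\le1$, its output $c$ satisfies*
$$\mathrm{Loss}_S(c)\le\frac{27}\lambda+\lambda^2(k+3)^{\lambda^2+1}\varepsilon.\tag{7}$$
*Consequently, for $k\ge3$ and $0<\varepsilon<1$, loss $O(\Phi(k,\varepsilon))$ is attainable in time polynomial in the input size and $\log(1/\varepsilon)$.*

*Proof.* The running time follows from $|\Gamma|=3LT+1$.

*The value of the program.* Let $p,q$ have the two largest coupons in $c^*$, and shift so that $c_p^*=0$. Bidder $p$ bids at least zero, and all others bid at most $V_t+c_q^*$. By (1), $-c_q^*\le V_t+\ell(v^t;c^*)$. Summing over $t$ gives $c_q^*\ge-2W/T$.

Raise every coupon below $-3W$ to $-3W$. The affected bidders still bid at most $-2W$, so no winner or second bid changes. Let $\mu_i$ be the point mass at $\hat c_i$, the least grid point that is at least $c_i^*$. Set $e_t=1$ if $\ell(v^t;c^*)>\sigma_t/L$, and $e_t=0$ otherwise.

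If $e_t=0$, then $c^*$ meets the target $\rho_t$, and Lemma 3.1 gives
$$c_i^*+a_{ti}\le\max_{j\in K_{ti}}(v_j^t+c_j^*).$$
Here we may restrict the maximum in (3) to $K_{ti}$, because a zero-valued bidder outside $\{p,q\}$ bids no more than either $p$ or $q$. Since $c^*\le\hat c\le c^*+\xi$, all constraints of (6) hold. The optimum of $\mathrm{LP}(p,q)$ is thus at most $L\varepsilon W$.

*Auctions with large $e_t$.* Consider an optimal solution for this pair $p,q$. The vectors $c^r$ are nonpositive and nondecreasing in $r$, with $c_p^r=0$ and $c_q^r\ge-2W/T$. Under $c^r$ and under every candidate, the two highest bids of auction $t$ therefore lie in $[-2W/T,V_t]$, an interval of length $\sigma_t$. The revenue is at least $-2W/T$, so the loss is at most $\sigma_t$. Hence the auctions with $e_t>\kappa^{-(L+1)}$ lose at most $\kappa^{L+1}L\varepsilon W$ in total.

*The remaining auctions.* Fix $t$ with $e_t\le\kappa^{-(L+1)}$, drop the index $t$, and write $b^r=v+c^r$. For $0\le r\le L$, put $y=c_i^r$ in (6). The sum on the right is at least
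$$\kappa^{-r}-\kappa^{-(r+1)}=(k+2)\kappa^{-(r+1)}.$$
One of its terms is therefore at least $\kappa^{-(r+1)}$, which gives
$$c_i^r+a_i\le\max_{j\in K_i}b_j^{r+1}+\xi.\tag{8}$$

For $1\le r\le L$, let $B^r$ be the highest bid in $H$ under $c^r$, placed by bidder $i_r$. Apply (8) at $r-1$ to the bidders outside $H$, and monotonicity to those inside. This gives $b_{(1)}^{r-1}\le B^r+\xi$, so
$$b_{(1)}^r-B^r\le b_{(1)}^r-b_{(1)}^{r-1}+\sigma/L.\tag{9}$$

Next apply (8) to $i_r$. Since $c^r_{i_r}+\rho\ge B^r-\sigma/L$, some other bidder bids at least $B^r-2\sigma/L$ under $c^{r+1}$. So does $i_r$, by monotonicity. Hence
$$B^r-b_{(2)}^r\le b_{(2)}^{r+1}-b_{(2)}^r+2\sigma/L.\tag{10}$$

Choose $r$ uniformly from $\{1,\dots,L\}$. The differences on the right of (9) and (10) telescope within an interval of length $\sigma$. Thus
$$\mathbb E\big[b_{(1)}^r-B^r\big]\le2\sigma/L,\qquad\mathbb E\big[b_{(1)}^r-b_{(2)}^r\big]\le5\sigma/L.$$
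Lemma 3.3 with $j=i_r$ and $\gamma=1/\lambda$ bounds the expected loss of the candidate by
$$\frac\sigma L+\frac{2\lambda\sigma}L+\frac{5\sigma}L+\frac\sigma\lambda\le\frac{9\sigma}\lambda.$$
Summing over auctions shows that (7) holds on average over $r$, and hence for the best candidate.

*The choice of $\lambda$.* Take $\lambda=\lfloor\sqrt{\ln(1/\varepsilon)/(5\ln k)}\rfloor$. If $\lambda\ge1$, then
$$\lambda^3(k+3)^{\lambda^2+1}\le k^{5\lambda^2}\le1/\varepsilon,$$
so (7) is at most $28/\lambda=O(\Phi)$. If $\lambda=0$, then $\Phi>1/\sqrt5$, and we return zero coupons, whose loss is at most 1. □

For $\varepsilon=0$, inequality (7) gives a fully polynomial approximation scheme on all data sets that admit full extraction, whatever their sparsity.

## 6 COUPONS WITH FEATURES

Shen et al. [20] also consider linear coupons $c_i^t=\omega\cdot x_i^t$, where $x_i^t$ is a feature vector. This class is not closed under coordinatewise maxima, and the preceding guarantees do not extend to it.

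**Proposition 6.1.** *For linear coupons with four bidders and any $\delta>0$, it is NP-hard to distinguish whether some $\omega$ has loss zero or every $\omega$ has loss at least $1/8-\delta$.*

*Proof.* It is NP-hard to distinguish satisfiable 3-CNF formulas from those in which at most a $7/8+\delta$ fraction of the clauses can be satisfied [15]. For each clause, create an auction with values $(0,0,0,1)$. The first three bidders represent its literals. A literal on variable $j$ has feature vector $\mathbf e_0\pm\mathbf e_j$ according to its sign, and the fourth bidder has feature vector $\mathbf e_0$.

Given a satisfying assignment, take $\omega_0=1$ and $\omega_j=\pm1$ accordingly. The fourth bidder always ties for the highest bid, wins, and pays 1. Conversely, given any $\omega$, set variable $j$ true exactly when $\omega_j>0$. In every falsified clause, the fourth bidder wins and pays at most zero. □

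## 7 CONCLUSION

We studied coupons as a tool for perfect price discrimination. In the exact case, the max-plus structure of revenue makes the problem equivalent to mean-payoff games. In the noisy case, the best polynomial-time loss is $\Theta(\Phi(k,\varepsilon))$ for every $k\ge3$, unless P = NP. In particular, a loss that vanishes with $\varepsilon$ is attainable when $k=(1/\varepsilon)^{o(1)}$, and no such guarantee holds uniformly in $k$. We have not optimized the constants or determined the rate for $k=2$.
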